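# Which Counterfactual Credit Assignments Preserve Optimal Policies?

Claude

*Autonomous unpublished manuscript*

**Keywords:** temporal credit assignment, counterfactual Shapley values, reward redistribution

## Abstract

Counterfactual credit assignment turns each trajectory into a cooperative game among its actions and replaces the rewards by an allocation of that game. Li, Lee and Bareinboim (2026) use the Shapley value ($\phi$-value) and state that the resulting $\phi$-MDP has the same optimal policies as the original MDP. We determine all allocation rules with this property, assuming neither linearity, continuity nor any fairness axiom. They are the affine rules that pay the last effective action its leave-one-out effect, up to scale and shift. The Shapley value is not among them, so the published theorem needs correction. The reverse-chronological rule satisfies a stronger statement: it preserves every policy's value up to one constant, for every baseline and without counterfactual independence. Up to scale, it is the only admissible rule that preserves optimal policies for every baseline. For the Shapley value itself, we compute the redistributed reward exactly and prove that tabular natural policy gradient still converges to optimality. The worst-case horizon dependence is $T!$ up to a factor $2^{O(T)}$, compared with $T$ for the reverse-chronological rule.

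## 1 Introduction

A reinforcement learning agent with delayed and noisy rewards must work out which of its decisions mattered. Reward redistribution helps by moving reward to those decisions. Its basic requirement is that solving the redistributed task should solve the original one.

Li, Lee and Bareinboim (2026), henceforth LLB, give a causal form of redistribution. They ask how the return of an observed trajectory would change if a set of actions were redrawn, and they pay each action its Shapley value in this game. Their main guarantee, Optimal Policy Equivalence (their Theorem 3.7), states that the resulting $\phi$-MDP preserves optimal policies. It is derived from a Gradient Equivalence lemma (their Lemma 3.5).

However, both statements fail at horizon two. Suppose an agent can exit for a reward of $0.9$, or continue and then choose between rewards $1$ and $0$. Continuing is optimal. In the $\phi$-MDP of the uniform policy, exiting earns $0.2$ and continuing earns at most $0.175$ (Section 5). Symmetry passes part of the second action's credit to the first action, where it averages to zero.

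In this work, we find the exact condition under which counterfactual credit preserves optimal policies. Our contributions are the following.

- **A Complete Characterization.** We give a necessary and sufficient condition on an arbitrary map from games to credits (Theorem 3.2). No efficient symmetric rule meets it.
- **Equivalence for Every Baseline.** One rule preserves all value differences in every causal model of the MDP, and we prove two uniqueness results for it (Theorem 3.4).
- **Guarantees for $\phi$-values.** The Shapley reward is the advantage times a state weight in $[1/t,1]$ (Theorem 3.5). This gives global convergence, but the weights can slow learning by a factor exponential in the horizon (Theorems 4.1 and 4.2).

That advantages make a valid reward is classical (Ng et al., 1999; Kakade and Langford, 2002). The new parts are the necessity and uniqueness theorems and the analysis of the Shapley reward. Proofs are in Appendix A, and Appendix C discusses earlier work.

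## 2 Preliminaries

Fix a horizon $T\ge2$ and write $[t]=\{1,\dots,t\}$. State and action sets are finite, rewards are bounded, and every state is reachable. A state includes its time step, and any discount is absorbed into the rewards.

### 2.1 Structural Causal Models and MDPs

**Definition 2.1 (MDP-SCM).** An MDP-SCM $\mathcal M$ consists of independent exogenous variables $S_1,U_{1:T},W_{1:T}$ and equations
$$X_t=g(S_t,U_t),\qquad (Y_t,S_{t+1})=h(S_t,X_t,W_t).$$
Here $g(s,U_t)$ has law $\pi(\cdot\mid s)$, where $\pi$ is a policy with full support. The outcome is $Y=\sum_tY_t$ and the trajectory is $\tau=(S_{1:T+1},X_{1:T},Y_{1:T})$.

We use the next assumption only where it is named.

**Assumption 2.2 (Action Independence).** For each $t$, the variables $g(s,U_t)$ at the different states $s$ of step $t$ are mutually independent.

LLB's Counterfactual Independence requires such independence for transitions as well as actions. We call a model *elementary* if it satisfies Assumption 2.2 and $h$ is deterministic. Elementary models satisfy LLB's assumptions.

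### 2.2 Policy Gradients

For a Markov policy $\mu$, let $J(\mu)$ be its expected return and $V^\mu,Q^\mu,A^\mu$ its value, action-value and advantage functions. A policy is optimal if it attains $J^*=\max J$. We use the performance difference identity (Kakade and Langford, 2002) and the policy gradient theorem (Sutton et al., 1999):
$$J(\mu)-J(b)=\mathbb E_\mu\sum_tA^b(S_t,X_t),\qquad \nabla J(\pi)=\mathbb E_\pi\sum_tA^\pi(S_t,X_t)\nabla\log\pi(X_t\mid S_t).\tag{1}$$

### 2.3 Counterfactual Games and Shapley Values

Fix a baseline policy $b$. The *self-baseline*, which LLB use for training, is $b=\pi$. For $Z\subseteq[T]$, the counterfactual run keeps all equations and exogenous variables, except that at each step in $Z$ it draws the action from $b$ with fresh noise. Write $S_t^Z,Y_t^Z,Y^Z$ for its states, rewards and outcome. The game of a trajectory is LLB's natural total effect,
$$f_\tau(Z)=\mathbb E[Y-Y^Z\mid\tau].$$

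Let $\mathcal G$ be the space of games $f:2^{[T]}\to\mathbb R$ with $f(\emptyset)=0$. Player $t$ is *null* if $f(Z\cup\{t\})=f(Z)$ for all $Z$. Let $\mathcal G_t$ be the subspace in which all players after $t$ are null.

We compare the Shapley value, in the form due to Owen (1972), with the *reverse-chronological* value:
$$\phi_t(f)=\int_0^1\mathbb E_{Z\sim p}\big[f(Z\cup\{t\})-f(Z)\big]\,dp,\qquad \psi_t(f)=f(\{t,\dots,T\})-f(\{t+1,\dots,T\}).\tag{2}$$
In the integral, $Z$ contains each player other than $t$ independently with probability $p$.

## 3 Policy-Preserving Credit Assignment

We first extend the $\phi$-MDP to arbitrary allocations.

**Definition 3.1 (Credit Rule and $\Phi$-MDP).** A credit rule is any map $\Phi:\mathcal G\to\mathbb R^T$. The $\Phi$-MDP has the dynamics of $\mathcal M$ and the reward
$$r^\Phi(s,x)=\mathbb E_\pi[\Phi_t(f_\tau)\mid S_t=s,X_t=x].$$
We write $J^\Phi(\mu)$ for the expected return of $\mu$ in it.

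A rule is *efficient* if $\sum_t\Phi_t(f)=f([T])$, *admissible* if null players receive zero, and *symmetric* if interchangeable players receive equal credit.

### 3.1 The Characterization

**Theorem 3.2 (Optimal Policy Equivalence, Characterized).** For any credit rule $\Phi$, the following are equivalent under the self-baseline.

- **(a)** For every MDP-SCM, the $\Phi$-MDP and the original MDP have the same optimal policies.
- **(b)** $\Phi$ is affine, and there is $c>0$ such that
$$\Phi_t(f)=\Phi_t(0)+c\,f(\{t\})\qquad\text{for all }t\text{ and all }f\in\mathcal G_t.$$
- **(c)** There is $c>0$ such that $r^\Phi(s,x)=\Phi_t(0)+cA^\pi(s,x)$ at every step $t$ of every MDP-SCM.

If $\Phi$ is affine, it is enough to require (a) for elementary models.

Condition (b) says that an action followed only by null actions cannot share its effect with earlier ones. The leave-one-out rule $f\mapsto(f(\{t\}))_t$ satisfies it, and so does $\psi$. By (c) and (1), every rule that preserves optimal policies also satisfies, under any differentiable parameterization,
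$$\mathbb E\sum_t\Phi_t(f_\tau)\nabla\log\pi(X_t\mid S_t)=c\,\nabla J(\pi).\tag{3}$$

**Corollary 3.3 (Symmetry Is Incompatible).** No efficient symmetric credit rule satisfies (a).

### 3.2 Redistribution for Every Baseline

The rule $\psi$ is linear, efficient and admissible. It has the property sought by LLB in a stronger form.

**Theorem 3.4 (Value Equivalence and Uniqueness).**

1. For every MDP-SCM and every baseline $b$, we have $r^\psi=A^b$. Hence $J^\psi(\mu)=J(\mu)-J(b)$ for every policy $\mu$.
2. Under the self-baseline, $\psi$ satisfies (3) with $c=1$, and $\sum_t\mathbb E[\psi_t(f_\tau)^2]\le\mathbb E\operatorname{Var}(Y\mid S_1,W_{1:T})$.
3. An admissible rule preserves the set of optimal policies for every MDP-SCM and every baseline if and only if it equals $c\psi$ for some $c>0$.
4. Among efficient rules that are nonnegative on monotone games, only $\psi$ satisfies (a).

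By part 1, the redistributed reward depends neither on the policy that collected the data nor on the coupling of counterfactual outcomes. The bound in part 2 has no factor of $T$ and excludes the variance explained by the environment's noise alone.

### 3.3 What $\phi$-values Preserve

For a state $s$ at step $t$, draw $p$ uniformly from $[0,1]$ and let $Z\subseteq[t-1]$ contain each step independently with probability $p$. Define
$$w(s)=\Pr(S_t^Z=s\mid S_t=s).\tag{4}$$
This is the chance that the counterfactual run is on track at $s$. The set $Z$ misses any $j$ given steps with probability $\int_0^1(1-p)^jdp=1/(j+1)$.

**Theorem 3.5 (Exact $\phi$-Reward).** Under Assumption 2.2 and the self-baseline,
$$r^\phi(s,x)=w(s)A^\pi(s,x),\qquad 1/t\le w(s)\le1.$$
Moreover, let $\Delta=\max_s(V^*(s)-V^\pi(s))$, and let $\Delta^\phi$ be the same quantity in the $\phi$-MDP of $\pi$. Then
$$\Delta^\phi/T\le\Delta\le\tfrac12T(T+1)\,\Delta^\phi.$$

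Thus a policy is nearly optimal at all states exactly when it is nearly optimal at all states of its *own* $\phi$-MDP, up to polynomial factors.

**Remark 3.6 (The Published Argument).** LLB's proof of Gradient Equivalence uses efficiency, which controls the product of the total credit with the total score. Their lemma pairs each credit with its own score, and this is a different quantity. Efficiency does give $\mathbb E_\pi\sum_t\phi_t=J(\pi)-J(b)$. That identity does not determine the per-step rewards, and both sides vanish under the self-baseline.

## 4 Counterfactual Credit for Policy Optimization

We now ask whether recomputing the credits after every update leads to an optimal policy. Suppose rewards are nonnegative, returns are at most $1$, and each state has at most $m$ actions. Use the self-baseline and Assumption 2.2 at every iterate. Starting from the uniform policy $\pi_0$, set
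$$\pi_{k+1}(x\mid s)\propto\pi_k(x\mid s)\exp\big(\eta\,r^\Phi_{\pi_k}(s,x)\big),\qquad B=1+\frac{\ln m}{\eta}.\tag{5}$$
For $\Phi\in\{\phi,\psi\}$, the current policy has value zero at every state of the $\Phi$-MDP, so its advantage there is $r^\Phi$. Hence (5) is exact natural policy gradient on the redistributed rewards, an idealization of LLB's $\phi$-PPO.

**Theorem 4.1 (Global Convergence).** For every $\eta>0$ and $k\ge1$,
$$J^*-J(\pi_k)\le\frac{2\,T!\,B}{k}\quad\text{if }\Phi=\phi,\qquad J^*-J(\pi_k)\le\frac{TB}{k}\quad\text{if }\Phi=\psi.$$

The second bound is the usual natural policy gradient rate (Agarwal et al., 2021; Barua and Khodadadian, 2026), included for comparison. The factorial in the first cannot be removed.

**Theorem 4.2 (Cost of Shapley Credit).** Let $T\ge21$, $\eta>0$ and $\Phi=\phi$. Each of the following holds on some elementary model with $O(T^4)$ states and $m=O(T^4)$.

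1. $J^*-J(\pi_k)>1/30$ for all $k<2^{\lfloor T/21\rfloor-1}B$.
2. $J^*-J(\pi_k)\ge21^{-T}\,T!\,B/k$ for some $k\ge1$.

On the model in part 1, $\psi$ reaches accuracy $1/30$ within $\lceil30TB\rceil$ iterations. Each Shapley update rescales the advantage by a factor of at most $T$, but the resulting delays multiply along the horizon.

**Estimation.** LLB's counterfactual simulator also estimates $\psi$. Given $\tau$, the difference $Y^{\{t+1,\dots,T\}}-Y^{\{t,\dots,T\}}$ is unbiased for $\psi_t(f_\tau)$. All $T$ differences cost $O(T^2)$ simulator steps. Evaluating one uniformly chosen coordinate and multiplying it by $T$ gives an unbiased estimate of the whole vector in $O(T)$ steps, with larger variance.

## 5 Examples

All examples use the self-baseline. The first three are elementary models, so their $\phi$-rewards follow from Theorem 3.5.

### 5.1 Exit or Continue

In the example of the introduction, the initial value is $0.7$. The first-step advantages are $0.2$ for exiting and $-0.2$ for continuing. After continuing, the better action has advantage $1/2$, and the state has weight $\frac12+\frac12\cdot\frac12=\frac34$. The optimal policy therefore has $\phi$-return $-0.2+0.375=0.175<0.2$. The two MDPs have no optimal policy in common.

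### 5.2 Combinatorial Lock

Suppose $T$ consecutive *go* actions pay $1$, stopping at step 1 pays $v\in(1/T,1)$, and stopping later pays $0$. Let $\pi$ go with probability $q$. The lock state at step $t$ has weight $\int_0^1(1-p+pq)^{t-1}dp$, which tends to $1/t$ as $q\to0$. So the lower bound on $w$ is sharp.

In this limit, the best $\phi$-return after going at step 1 tends to $1/T-v<0$, while that of stopping tends to $0$. Solving the $\phi$-MDP can thus lose a fraction of the optimal return arbitrarily close to $1-1/T$.

### 5.3 Shared Parameters

Take $T=2$ and two equally likely initial states. The first leads to a state where actions $0,1$ pay $7,0$. At the second, a fixed fair choice between two actions leads to one of two states, and in both of these actions $0,1$ pay $0,8$.

Let all three second-step states play action 1 with probability $\theta$. Then $J'(\theta)=\frac12$, whereas the left side of (3) for $\phi$ is $\frac12(-7+\frac34\cdot8)=-\frac12$. The Shapley gradient is the negative of the true gradient at every $\theta\in(0,1)$.

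### 5.4 Shared Action Noise

Let a fair first action select $s$ or $s'$, and let one fair sign $X_2$ serve as the action in both states. The reward is $X_2$ at $s$ and $-5X_2$ at $s'$. Then $A^\pi(s,+1)=1$, but $r^\phi(s,+1)=\frac34-\frac54<0$. So Assumption 2.2 cannot be dropped from Theorem 3.5.

## 6 Conclusion

Counterfactual credit preserves optimal policies exactly when it is affine and the last effective action keeps its whole effect, up to scale and shift. Efficiency and symmetry together contradict this condition. Shapley credit still supports tabular learning, although at a factorial worst-case cost. The reverse-chronological allocation of the same game preserves value differences and gradients, and its convergence bound is linear in the horizon.

## A Proofs

### A.1 Notation and Two Lemmas

For nonempty $C\subseteq[T]$, let $o_C(Z)=\mathbf 1\{Z\cap C\ne\emptyset\}$. With $z_t=\mathbf 1\{t\in Z\}$, we have $o_C=1-\prod_{t\in C}(1-z_t)$. These games therefore form a basis of $\mathcal G$, and those with $C\subseteq[t]$ form a basis of $\mathcal G_t$. Write $f=\sum_Ca_C(f)o_C$, where sums over $C$ omit the empty set. Note that $\psi_t(o_C)=\mathbf 1\{t=\max C\}$.

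For a pair $(s,x)$ at step $t$, define the mean game
$$\bar f_{s,x}=\mathbb E[f_\tau\mid S_t=s,X_t=x].$$
By the tower property, $\bar f_{s,x}(Z)=\mathbb E[Y-Y^Z\mid S_t=s,X_t=x]$. For affine $\Phi$, we have $r^\Phi(s,x)=\Phi_t(\bar f_{s,x})$.

**Lemma A.1 (Mean Game).** For every baseline, $\psi_t(\bar f_{s,x})=A^b(s,x)$. Under the self-baseline, $\bar f_{s,x}\in\mathcal G_t$ and $\bar f_{s,x}(\{t\})=A^\pi(s,x)$.

*Proof.* The runs for $\{t+1,\dots,T\}$ and $\{t,\dots,T\}$ agree with the observed run until it reaches $S_t=s$. The first then plays $x$ and follows $b$. The second follows $b$ at once. The variables $W_{t:T}$ and the fresh noise are independent of $(S_t,X_t)$. So the expected remaining returns are $Q^b(s,x)$ and $V^b(s)$, and the earlier rewards cancel.

Now let $b=\pi$, and use the same fresh noise for every $Z$. Given $S_1$ and all noise of steps $1,\dots,t$, the mean of $Y^Z$ is $\sum_{u\le t}Y_u^Z+V^\pi(S_{t+1}^Z)$. This depends on $Z$ only through $Z\cap[t]$, so $\bar f_{s,x}\in\mathcal G_t$. Finally, $\psi_t(f)=f(\{t\})$ on $\mathcal G_t$. ∎

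The *lock of length $v\le T$* is the following elementary model. At steps $t\le v$, an agent that has not yet stopped chooses *go* or *stop*. Every other state has one action. States at steps $t\le v$ record the whole history, and each later step has a single state. The policy goes with probability $q_t\in(0,1)$ and the baseline with probability $p_t$. Let $L$ indicate that the agent goes $v$ times.

Let $I_t$ indicate that $g$ selects *go* at the unstopped state of step $t$, and put $e_t=\mathbb E[I_t\mid\tau]$. The trajectory reveals the $I_t$ up to and including the first zero, and nothing about the others. So the $I_t$ are independent given $\tau$, and $e_t$ equals $1$ before a stop, $0$ at it, and $q_t$ after it.

**Lemma A.2 (Lock Game).** The game of the outcome $L$ is $\sum_{C\subseteq[v]}\ell_C(e)\,o_C$, where
$$\ell_C(e)=\prod_{t\in C}(e_t-p_t)\prod_{t\in[v]\setminus C}p_t.$$

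*Proof.* Conditional independence gives $\mathbb E[L^Z\mid\tau]=\prod_{t\le v}\big(p_t+(1-z_t)(e_t-p_t)\big)$. Expand the product and subtract it from its value at $Z=\emptyset$. ∎

### A.2 The Characterization (Section 3.1)

*Proof of Theorem 3.2.* Lemma A.1 shows that (b) implies (c). Under (c), equation (1) gives
$$J^\Phi(\mu)=\sum_t\Phi_t(0)+c\,\big(J(\mu)-J(\pi)\big),$$
which implies (a). It remains to derive (b) from (a). We repeatedly use that any two optimal policies must have equal $J^\Phi$.

**Step 1: $\Phi$ is affine.** Let $f_1,\dots,f_N$ be games and $\rho_1,\dots,\rho_N$ positive probabilities summing to one, with $\sum_i\rho_if_i=0$. Put
$$D_t=\sum_i\rho_i\Phi_t(f_i)-\Phi_t(0),\qquad F_i(\sigma)=\sum_Ca_C(f_i)\Big(\prod_{t\in C}\sigma_t-1\Big)\quad\text{for }\sigma\in\{\pm1\}^T.$$
Fix $u\in[T]$ and consider the following model.

- The action at step $t$ is a sign $\sigma_t$. At step $u$ it also includes a label $\lambda\in\{0,1\}$.
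- States record the action history. The policy is uniform, with $X_t=U_t$ at every state.
- The variable $W_T$ is an index $\iota\sim\rho$, and the only reward is $Y_T=F_\iota(\sigma)$.
- The terminal state displays $\iota$, unless $\sigma=\mathbf 1$ and $\lambda=0$.

Since $\sum_i\rho_iF_i=0$, every policy is optimal.

If $\sigma\ne\mathbf 1$, the game is determined by $(\sigma,\iota)$ and does not depend on $\lambda$. If $\sigma=\mathbf 1$, the reward is zero for every index, and redrawing the signs in $Z$ gives mean reward $-f_\iota(Z)$. With $\lambda=1$, the game is therefore $f_\iota$. With $\lambda=0$, the posterior of $\iota$ is still $\rho$, so the game is $\sum_i\rho_if_i=0$.

Compare the two policies that always play $+1$ and differ in the label. Their $\Phi$-rewards agree before step $u$. At a step $t\ge u$ they differ by $2^{t-T}D_t$, because under $\pi$ all remaining signs are positive with probability $2^{t-T}$. Hence $\sum_{t\ge u}2^{t-T}D_t=0$. This holds for every $u$, so every $D_t$ is zero.

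Now take any finite mixture $\bar f=\sum_i\rho_if_i$. The mixtures $\sum_i\frac{\rho_i}2f_i+\frac12(-\bar f)$ and $\frac12\bar f+\frac12(-\bar f)$ both have mean zero. Applying the result to each and subtracting gives $\sum_i\rho_i\Phi(f_i)=\Phi(\bar f)$. So $\Phi$ is affine.

The remaining steps use only elementary models, which proves the last sentence of the theorem. Subtracting $\Phi(0)$ shifts $J^\Phi$ by a constant, so we may assume $\Phi$ is linear. Put $\alpha_{t,C}=\Phi_t(o_C)$ and $c=\alpha_{1,\{1\}}$.

**Step 2: the game $o_{\{1\}}$.** Let the only choice occur at step 1, among three equally likely actions paying $1,1,0$. The second and third lead to the same state. The first follows a separate path, which joins theirs at step $v+1$, where $v\in[T]$. Then $f_\tau=(Y-\frac23)o_{\{1\}}$.

The $\Phi$-return of the second action exceeds that of the third by $c$. Only the second of these two is optimal, so $c>0$.

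At steps $2,\dots,v$, the conditional mean of $Y$ is $1$ on the first path and $\frac12$ on the other. The first two actions are both optimal, so $\frac12\sum_{t=2}^v\alpha_{t,\{1\}}=0$. Since $v$ is arbitrary, $\alpha_{t,\{1\}}=0$ for all $t\ge2$.

**Step 3: all other games.** Take the lock of length $v\ge2$ with $p=q$ and outcome $Y=L+(1-I_1)$. Both always going and stopping at once are optimal. By Lemma A.2,
$$a_C(f_\tau)=\ell_C(e)-(e_1-q_1)\mathbf 1\{C=\{1\}\}\qquad(C\subseteq[v]).$$
For $C\subseteq[t]$ and $t\le v$, this coefficient is determined by $(S_t,X_t)$. The coefficients with $C\not\subseteq[t]$ have conditional mean zero, by Lemma A.1. So along every trajectory,
$$\sum_{t\le v}r^\Phi(S_t,X_t)=\sum_{C\subseteq[v]}\alpha_C^v\,a_C(f_\tau),\qquad\text{where }\alpha_C^v=\sum_{t=\max C}^v\alpha_{t,C}.$$
The $\Phi$-rewards after step $v$ are the same for all policies.

For $C\subseteq[v]$, including $C=\emptyset$, let $P(C)=\prod_{t\in C}(1-q_t)\prod_{t\in[v]\setminus C}q_t$. These $2^v$ numbers sum to one. Always going has $e=(1,\dots,1)$, and stopping at once has $e=(0,q_2,\dots,q_v)$. The difference of their coefficients $a_C$ is
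$$P(C)+\big(P(\emptyset)-1\big)\mathbf 1\{C=\{1\}\}.$$
Step 2 gives $\alpha^v_{\{1\}}=c$. Equality of the two $\Phi$-returns therefore reads
$$\sum_{\emptyset\ne C\subseteq[v]}P(C)\,(\alpha_C^v-c)=0.$$
Fix $C$, and let $q_t\to0$ on $C$ and $q_t\to1$ off $C$. This gives $\alpha_C^v=c$ for every $v\ge\max C$. Hence $\alpha_{\max C,C}=c$, and $\alpha_{t,C}=0$ for $t>\max C$. Equivalently, $\Phi_t(o_C)=c\,o_C(\{t\})$ for all $C\subseteq[t]$, which is (b). ∎

*Proof of Corollary 3.3.* Efficiency and symmetry give $\Phi(0)=0$. If (b) holds, then $\Phi(o_{\{1\}})=(c,0,\dots,0)$, so $c=1$. Then (b) gives $\Phi_T(o_{[T]})=1$, while efficiency and symmetry give $1/T$. ∎

### A.3 Reward Redistribution (Sections 3.2 and 3.3)

*Proof of Theorem 3.4.*

**Part 1.** This follows from Lemma A.1 and (1).

**Part 2.** The gradient identity follows from part 1 and (1). Let $H_t=\mathbb E[Y\mid S_1,W_{1:T},U_{1:t}]$, a martingale with $H_T=Y$. Under the self-baseline, the mean of $Y^{\{t+1,\dots,T\}}$ given all the observed run's exogenous variables is $H_t$. Hence $\psi_t(f_\tau)=\mathbb E[H_t-H_{t-1}\mid\tau]$. Jensen's inequality and orthogonality of martingale increments give
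$$\sum_t\mathbb E[\psi_t(f_\tau)^2]\le\mathbb E(H_T-H_0)^2=\mathbb E\operatorname{Var}(Y\mid S_1,W_{1:T}).$$

**Part 3.** Sufficiency follows from part 1. For necessity, Theorem 3.2 and admissibility show that $\Phi$ is linear and satisfies (b). Put $N=\Phi-c\psi$. Then $N_T=0$, since $\mathcal G_T=\mathcal G$. Admissibility gives $N_t(o_C)=0$ for $t\notin C$. By part 1, any two optimal policies have equal $J^N$, for every baseline.

Let $t<T$, and suppose $N_u=0$ for all $u>t$. Take the lock of length $T$ with outcome $-L$. Stopping at step $t$ and stopping at step $t+1$ are both optimal, and the two policies agree before step $t$. So *go* and *stop* have equal $N$-reward at the unstopped state of step $t$.

The function $\ell_C$ is affine in each coordinate, so $\ell_C(e)=\mathbb E[\ell_C(I)\mid\tau]$. Its mean given this state and $I_t=j$ is therefore $\ell_C(1,\dots,1,j,q_{t+1},\dots,q_T)$. Subtracting the cases $j=1$ and $j=0$, and letting $q\to(1,\dots,1)$, gives
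$$\sum_{C\ni t}N_t(o_C)\prod_{i\in C\setminus\{t\}}(1-p_i)\prod_{i\notin C}p_i=0.$$
For a given $C\ni t$, letting $p_i\to0$ on $C$ and $p_i\to1$ off $C$ shows that $N_t(o_C)=0$. So $N_t=0$, and backward induction gives $N=0$.

**Part 4.** The rule $\psi$ has the stated properties. Conversely, efficiency and nonnegativity give $\Phi(0)=0$, so $\Phi$ is linear by Theorem 3.2. As in Corollary 3.3, $c=1$. In the monotone game $o_C$, player $\max C$ then receives $1$. The other credits are nonnegative and sum to zero. So $\Phi$ and $\psi$ agree on a basis. ∎

*Proof of Theorem 3.5.* Since $\bar f_{s,x}\in\mathcal G_t$, only $Z\cap[t-1]$ matters in (2). Fix $Z\subseteq[t-1]$. The runs for $Z$ and $Z\cup\{t\}$ agree until they reach $s'=S_t^Z$. Condition on $S_1$, on all noise before step $t$, and on $(S_t,X_t)=(s,x)$.

The run for $Z\cup\{t\}$ has expected remaining return $V^\pi(s')$. If $s'=s$, the run for $Z$ plays $x$ and has expected remaining return $Q^\pi(s,x)$. If $s'\ne s$, Assumption 2.2 makes its action independent of $X_t$, so its expected remaining return is $V^\pi(s')$. Since $U_t$ is independent of $(S_t,S_t^Z)$,
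$$\bar f_{s,x}(Z\cup\{t\})-\bar f_{s,x}(Z)=\Pr(S_t^Z=s\mid S_t=s)\,A^\pi(s,x).$$
Averaging over $Z$ gives the formula. Also $w(s)\ge\Pr(Z=\emptyset)=1/t$.

Let $\bar A_t\ge0$ be the largest advantage of $\pi$ at step $t$. Deviating once from $\pi$ shows $\bar A_t\le\Delta$. Equation (1), started from any state, shows $\Delta\le\sum_t\bar A_t$. In the $\phi$-MDP, $\pi$ has value zero everywhere. Deviating once there shows $\bar A_t/t\le\Delta^\phi$, and bounding each reward shows $\Delta^\phi\le\sum_t\bar A_t$. These four inequalities give the claim. ∎

### A.4 Policy Optimization (Section 4)

Write $V_k,Q_k$ for the values of $\pi_k$, and let $\delta_k=V^*-V_k\in[0,1]$.

*Proof of Theorem 4.1.* We adapt the argument of Agarwal et al. (2021), one step at a time. Fix a state $s$ at step $t$. By Theorem 3.5, the update there is $\pi_{k+1}(x)=\pi_k(x)e^{\eta_kQ_k(s,x)}/\zeta_k$, where $\eta_k\in[\eta/t,\eta]$ and $\zeta_k$ normalizes. The KL divergences between $\pi_k$ and $\pi_{k+1}$ are nonnegative in both directions, so
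$$\eta_kV_k(s)\le\ln\zeta_k\le\eta_k\sum_x\pi_{k+1}(x)Q_k(s,x).$$
Backward induction on $t$ now gives $V_{k+1}\ge V_k$ at all states. Hence $\ln\zeta_k\le\eta_kV_{k+1}(s)$.

Let $x^*$ be an optimal action at $s$, with random successor $S'$. Then
$$\ln\frac{\pi_{k+1}(x^*)}{\pi_k(x^*)}\ge\eta_k\big(Q_k(s,x^*)-V_{k+1}(s)\big)=\eta_k\big(\delta_{k+1}(s)-\mathbb E\,\delta_k(S')\big).$$
Sum over $k=0,\dots,K-1$. The left side sums to at most $\ln m$. Let $R_t$ be the maximum of $\sum_{k=1}^K\delta_k(s)$ over states at step $t$, with $R_{T+1}=0$. We obtain
$$\frac\eta tR_t\le\ln m+\eta(1+R_{t+1}),\qquad\text{that is,}\qquad R_t\le t(B+R_{t+1}).$$
Thus $R_1\le B\sum_{t\le T}t!\le2B\,T!$. Since $\delta_k$ is nonincreasing in $k$, we have $J^*-J(\pi_K)\le R_1/K$. For $\psi$ we have $\eta_k=\eta$, and the recursion becomes $R_t\le B+R_{t+1}$. ∎

*Proof of Theorem 4.2.* We build a chain in which each state has a large weight while it learns the wrong action, and a small weight while it recovers.

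**Step 1: construction.** Let $n=8T^2$. Choose integers $d_1,\dots,d_{T-1}\ge0$ with $d_1=d_2=0$, and define
$$K_T=\Big\lceil\frac{4\ln n}{\eta}\Big\rceil,\quad K_t=(1+d_t)K_{t+1},\qquad \varepsilon_T=\frac14,\quad \varepsilon_t=\frac{(1-1/n)\,\varepsilon_{t+1}}{1+20d_t/t}.$$
Each state carries a tag in $\mathbb Z_n$. The initial tag is uniform, and it changes only where stated.

- *Chain.* There is one chain state for each step $t$ and each tag. It has $n^2$ *exit* actions, which pay $\frac14-\varepsilon_t$ and lead to a path with no further choices or rewards. It also has one *continue* action, which leads to the next chain state, or pays $\frac14$ if $t=T$.
- *Feeders.* For each $t\in\{3,\dots,T-1\}$, feeder $t$ starts at step 1 with $n$ *plain* actions and one *scrambling* action. The plain actions lead to a corridor with no choices. The scrambling action pays $\beta_t=2\ln n/(\eta K_{t+1})\le\frac12$ and leads to a second corridor. There, each step offers $n$ actions, and action $i$ adds $i$ to the tag. Both corridors occupy steps $2,\dots,t-1$, pay nothing, and enter the chain at step $t$.

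Each feeder has initial probability $1/(2T)$. The chain receives the rest, which is at least $\frac12$. Returns lie in $[0,\frac34]$, there are $O(T^2n)$ states, and $m=n^2+1$.

Shifting all tags is a symmetry of the model. By induction on $k$, the policies, values and weights are invariant under these shifts. In particular, the actions in a scrambling corridor have equal values and remain uniformly distributed.

At the start of feeder $t$, the weight is $1$ and scrambling is better than a plain action by exactly $\beta_t$. So at iteration $k$,
$$\Pr(\text{plain})=\frac{n}{n+n^{2k/K_{t+1}}}.\tag{6}$$
This is at least $\frac12$ for $k\le K_{t+1}/2$, and at most $1/n$ for $k\ge K_{t+1}$.

At a chain state of step $t$, write $w_k(t)$ for the weight and $\delta_k(t)=\frac14-V_k$ for the gap, with $\delta_k(T+1)=0$. Let $\theta_k(t)$ be the log-odds of *continue* against one exit action. Then $\theta_0(t)=0$ and
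$$\theta_{k+1}(t)-\theta_k(t)=\eta\,w_k(t)\big(\varepsilon_t-\delta_k(t+1)\big).\tag{7}$$
Since there are $n^2$ exit actions,
$$\theta_k(t)\le\ln n\quad\Longrightarrow\quad\Pr(\text{continue})\le1/n\ \text{ and }\ \delta_k(t)\ge(1-1/n)\varepsilon_t.\tag{8}$$

**Step 2: the weights.** Let $3\le t\le T-1$ and suppose $\theta_k(t-1)\le\ln n$. We claim that
$$w_k(t)\ge\tfrac15\ \text{ if }k\le K_{t+1}/2,\qquad w_k(t)\le\tfrac2t\ \text{ if }k\ge K_{t+1}.\tag{9}$$
By tag symmetry, $w_k(t)=\Pr(S_t^Z=S_t\mid E)$, where $E$ is the event that $S_t$ lies in the chain. Feeder $t$ contributes probability $1/(2T)$ to $E$. By (8), all other routes contribute at most $1/n$. So given $E$, the other routes have probability at most $2T/n\le\frac15$.

Suppose $k\le K_{t+1}/2$. In feeder $t$, the two runs agree whenever the observed action is plain and $1\notin Z$. These events are independent, so (6) gives $w_k(t)\ge\frac45\cdot\frac12\cdot\frac12=\frac15$.

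Suppose $k\ge K_{t+1}$, and condition on starting in feeder $t$. Agreement at step $t$ requires one of three events.

- One of the two runs takes a plain action. By (6), this has probability at most $2/n$.
- $Z$ misses $\{2,\dots,t-1\}$. This has probability $1/(t-1)$.
- Both runs scramble, $u=\max Z\ge2$, and there is a first step $u'\in\{u,\dots,t-1\}$ after which their tags agree. At step $u'$, either the counterfactual action is fresh or the runs are in different states. In both cases the two actions are independent and uniform, so the tags match with probability $1/n$. A union bound over $u'$ gives at most $T/n$.

Adding the other routes,
$$w_k(t)\le\frac1{t-1}+\frac{3T+2}{n}\le\frac3{2t}+\frac1{2T}\le\frac2t.$$

**Step 3: the delays multiply.** We show by strong induction on $k$, for all $t$ at once, that
$$\theta_k(t)\le\ln n\qquad\text{whenever }k<K_t.\tag{10}$$
For $t=T$, equation (7) gives $\theta_k(T)\le\eta k/4<\ln n$.

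Let $t<T$ and $k<K_t$. For $i<\min(k,K_{t+1})$, the induction hypothesis and (8) give $\delta_i(t+1)\ge(1+20d_t/t)\varepsilon_t$. So the $i$-th increment in (7) is at most
$$-20\,\eta\,w_i(t)\,d_t\varepsilon_t/t\le0.$$
This settles the case $k\le K_{t+1}$.

If $k>K_{t+1}$, then $d_t\ge1$ and so $t\ge3$. Since $k<K_t\le K_{t-1}$, the induction hypothesis makes (9) available at every iteration $i<k$. At least $K_{t+1}/2$ indices satisfy $0\le i\le K_{t+1}/2$, and each contributes at most $-4\eta d_t\varepsilon_t/t$. At most $d_tK_{t+1}$ indices satisfy $K_{t+1}\le i<k$, and each contributes at most $2\eta\varepsilon_t/t$. The other increments are nonpositive. Hence $\theta_k(t)\le0$, which proves (10).

**Step 4: parameters.** By (8), (10) and $(1-1/n)^T\ge\frac45$, every $k<K_1$ satisfies
$$J^*-J(\pi_k)\ge\tfrac12(1-1/n)\,\varepsilon_1\ge\frac1{10}\prod_{t<T}\Big(1+\frac{20d_t}{t}\Big)^{-1}.\tag{11}$$
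Also $K_T\ge\max\{1,(\ln m)/\eta\}\ge B/2$.

For part 1, let $H=\lfloor T/21\rfloor$. Take $d_t=1$ for $T-H\le t<T$ and $d_t=0$ otherwise. Then $\sum_t20d_t/t\le20H/(T-H)\le1$. So the right side of (11) is at least $1/(10e)>1/30$, and $K_1=2^HK_T\ge2^{H-1}B$.

For part 2, take $d_t=t$ for $3\le t<T$. Then $K_1=K_T\,T!/6$, and the right side of (11) is $21^{3-T}/10$. At $k=K_1-1\ge B\,T!/24$, we obtain
$$k\,\big(J^*-J(\pi_k)\big)\ge\frac{21^3}{240}\,21^{-T}\,T!\,B\ge21^{-T}\,T!\,B.\qquad∎$$

## B Limitations and Future Work

**Scope.** Theorem 3.2 covers rules that see only the counterfactual game, and not rules given further information such as $w(s)$. Its affinity step uses models outside LLB's assumptions: action noise is shared across states, and the terminal state can reveal reward noise. We do not classify nonlinear rules that are required to work only under Counterfactual Independence. The classification of affine rules, Theorem 4.2 and the examples of Sections 5.1–5.3 need no such models.

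**Limitations.** The rule $\psi$ gives up symmetry and can assign zero credit to a player that is not null, so the Shapley value may remain preferable for explanation. Section 4 concerns exact tabular updates with a constant step size, and the models in Theorem 4.2 depend on that step size.

**Future work.** We leave open the effects of sampling, clipping and replay.

## C Credit Assignment Methods: Detailed Comparison

**A. Shaping and redistribution.** Ng et al. (1999) show that potential-based shaping is sufficient for policy invariance, and necessary when the shaping term is fixed independently of the MDP. Theorem 3.2 is in the same spirit, but its rewards depend on the MDP and the policy through a counterfactual game. Arjona-Medina et al. (2019), Kapoor et al. (2024) and Cao et al. (2025) give sufficient conditions based on preserving the return or on potentials. Preserving the total is not enough in Definition 3.1, because each credit is averaged under $\pi$ and then used to evaluate other policies.

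**B. Advantages as causal effects.** The link between counterfactual differences and advantages appears in Foerster et al. (2018), Pan and Schölkopf (2024) and Liang et al. (2026). Part 1 of Theorem 3.4 rests on that idea.

**C. Ordered values and impossibility.** The rule $\psi$ is a random-order value with a single order (Weber, 1988), also called an asymmetric Shapley value (Frye et al., 2020). Our contribution is that policy preservation singles it out. Doron-Arad and Mossel (2026) show that fairness axioms conflict with incentive compatibility in a one-shot model of intellectual credit. Corollary 3.3 concerns a sequential model, in which efficiency, linearity and admissibility remain attainable.

**D. Slow or biased policy gradients.** Nota and Thomas (2020) show that another reweighting of states, caused by dropping the discount, can lead to the worst policy in a class. Li et al. (2021) use delays that accumulate along a chain to prove an exponential lower bound for plain softmax policy gradient. Theorem 4.2 borrows that theme. It applies to natural policy gradient from a uniform start, which reaches constant accuracy quickly with true advantages, so the slowdown comes from the Shapley weights alone.
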